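# Recoverability of Joint Distribution from Missing Data: A Complete Algorithm for Fork-Free Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian's algorithm for recovering a joint distribution from missing data is sound, but its failure does not prove non-recoverability. We give a polynomial-time algorithm for m-graphs in which every missingness indicator has at most one child and no two indicators are confounded. The class includes first-order Markov nonresponse with arbitrary dependence on the variables. The algorithm is sound in the presence of latent variables. It is complete when the joint distribution is unrestricted and the indicators have no latent parents. A second criterion determines exactly when, in the same setting, a closed-form estimand exists. The two criteria differ: our algorithm recovers joint distributions that no algorithm based on sums, products and quotients of observed probabilities can recover.

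## 1 Introduction

When values are missing not at random, the distribution of the variables under study may be undetermined even by an infinite sample. Mohan, Pearl and Tian [2] represent the assumptions about missingness by a directed acyclic graph (DAG) called an *m-graph*. A basic problem is to decide from the m-graph whether the joint distribution $P(V)$ can be recovered.

Tian [1] gave an algorithm, REJ, for m-graphs with latent variables. He proved it sound and left completeness open. Further algorithms followed [5, 7, 10], and recoverability of the *full law* $P(V,R)$, which includes the missingness indicators $R$, has been characterized [6]. For $P(V)$ itself, a characterization is still listed as open in [9]. The difficulty comes from *colluders* $X_i\to R_j\leftarrow R_i$. They rule out recovery of the full law but may or may not rule out recovery of $P(V)$.

In this paper we obtain soundness and completeness for mechanisms that we call *fork-free*. The indicators may form chains that merge, there may be any number of colluders, and the edges from variables to indicators are arbitrary. Theorem 1 decides recoverability, and Theorem 2 decides whether there is a closed-form estimand. Together they show that REJ and its successors are incomplete already with three variables.

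We do not solve the problem for all m-graphs. Our completeness results assume that $P(V)$ is unrestricted, which is the setting of [7]. If $P(V)$ is also required to be strictly positive, Theorem 2 is exact, while Theorem 1 is exact for graphs without one local pattern, which we call a hook.

Section 2 describes the models. Section 3 defines recoverability and reviews earlier results. Section 4 presents the algorithm, and Section 5 concludes. The counterexamples needed for completeness are constructed in the Supplementary Material.

## 2 Missing data model as a Bayesian network

An m-graph $G$ is a DAG over $V\cup L\cup R$. The variables $V=V_o\cup V_m$ have finite domains, and those in $V_o$ are always observed. Each of the $n$ variables $X_i\in V_m$ has an indicator $R_i$, with $R_i=1$ when $X_i$ is missing. The latent variables $L$ have no parents, and no indicator is a parent of a variable in $V$. The *c-components* are the classes of $V\cup R$ generated by the relation of sharing a latent parent.

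We call $G$ **fork-free** if every indicator has at most one child and no c-component contains two indicators. We call $G$ **saturated** if no indicator has a latent parent and every distribution of $V$ is compatible with $G$. The latter condition holds if the graph over $V$ is complete, or if all of $V$ has a common latent parent.

Let $C_i$ be the c-component of $R_i$, and put
$$B_i=\{h: X_h\in C_i\cup Pa(C_i)\}.$$
In a saturated graph, $h\in B_i$ just means $X_h\to R_i$.

We use the following result of [11]. Fix a topological order, and let $C$ be the c-component of a variable in the graph over it and its predecessors. Then the variable is independent of its predecessors given the other non-latent members of $C\cup Pa(C)$. Ordering $V$ before $R$, we obtain for fork-free $G$
$$P(r\mid v)=\prod_i P(r_i\mid r_{pa(i)},x_{B_i},v_o),\tag{1}$$
where $pa(i)$ indexes the indicator parents of $R_i$.

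We call $R_i$ *self-censored* if $i\in B_i$, and *colluded* if it has a child $R_j$ with $i\in B_j$. A *hook* is a path $R_h\to R_i\to R_j$ with $i\in B_h\cap B_j$.

## 3 Recoverability

Write $R=1_T$ for the event that exactly the variables $X_T$ are missing. The *manifest distribution* is the collection of tables $P(v\setminus x_T,R=1_T)$.

A model is *admissible* if each of these probabilities is positive whenever $P(v\setminus x_T)>0$. This follows from the usual assumption $P(r\mid v)>0$ [6]. A model is *positive* if, in addition, $P(v)>0$ for all $v$.

**Definition 1 (Recoverability)** *$P(V)$ is recoverable in $G$ if, for all finite domains, any two admissible models compatible with $G$ that have the same manifest distribution have the same $P(V)$. It is positively recoverable if this holds for positive models.*

Positive recoverability is the notion used in [1]. It is implied by recoverability.

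### 3.1 Previous work

Graphs without edges between indicators are treated in [2, 3]. The algorithms of [1, 4, 5, 7, 10] allow such edges. They build estimands by marginalizing, conditioning, multiplying and dividing, so their outputs are rational functions of the manifest distribution.

Nabi, Bhattacharya and Shpitser [6] proved that, without latent variables and with $P(r\mid v)>0$, the full law is recoverable if and only if there is no self-censoring and no colluder. They also gave a version for latent variables.

The known obstacles to recovering $P(V)$ include self-censoring and the *criss-cross* [8], in which $X_1$ and $X_2$ are adjacent, $X_1\to R_2\leftarrow R_1$, and $X_2\to R_1$. Karvanen [9] extends both by replacing edges with confounded paths.

**Example 1** *The ring on $n$ variables has a complete DAG over $V$, the chain $R_1\to\dots\to R_n$, the edges $X_i\to R_{i+1}$ for $i<n$, and the edge $X_n\to R_1$. For $n=2$ it is the criss-cross. For $n\ge3$ its full law is not recoverable, and it contains none of the obstacles just listed.*

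We borrow three ideas. Working with odds relative to the complete cases, and evaluating them at reference values, follows [6]. Replacing an unknown function by any solution of a linear equation is the bridge function method of proximal inference [12, 13]. Our counterexamples use parities of bits, as do those for causal effects in [14].

## 4 Recoverability of the joint

Until Theorem 1, let $G$ be fork-free with no self-censored indicator. Functions of $v$ are considered on the support of $P(V)$, which is also the support of the complete cases. A quantity is *known* if the manifest distribution determines it. A function is *free of* $T$ if it depends only on $v\setminus x_T$.

### 4.1 Utility lemmas

Put
$$a_i=P(R_i=0\mid R_{pa(i)}=0,v),\qquad o_i=(1-a_i)/a_i.$$
Since $P(v)=P(v,R=0)/\prod_i a_i$, it suffices to recover every $a_i$. If $R_i$ has the child $R_j$, define
$$e_i=1-P(R_j=0\mid R_i=1,R_{pa(j)\setminus i}=0,v)/a_j .$$
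If $R_i$ has no child, put $e_i=0$. Finally, put
$$w_T=\frac{P(R=1_T\mid v)}{P(R=0\mid v)},\qquad W_T=\sum_{T'\subseteq T}w_{T'},\qquad \langle f\rangle_T=E[f(V)\mid V\setminus X_T,\,R=0].$$

Three facts are used throughout.

* $\langle w_T\rangle_T=P(v\setminus x_T,R=1_T)/P(v\setminus x_T,R=0)$ is known and positive.
* If $\langle f\rangle_T$ is known, so is $\langle f\rangle_{T'}$ for $T'\supseteq T$.
* $\langle gf\rangle_T=g\langle f\rangle_T$ when $g$ is free of $T$.

For instance, $w_{\{i\}}=o_i(1-e_i)$ and $o_i$ is free of $\{i\}$. Hence $o_i>0$ and
$$\langle 1-e_i\rangle_{\{i\}}=\langle w_{\{i\}}\rangle_{\{i\}}/o_i>0.\tag{2}$$
If $R_i$ is not colluded, then $e_i$ is free of $\{i\}$, so Eq. (2) gives $e_i$ once $a_i$ is known.

An indicator and its descendants form a directed path, which we call its **route**. To study one indicator, we renumber its route as follows.

* If it is colluded or has no child, the route is numbered $1,\dots,\ell$, and $H=\emptyset$.
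* Otherwise the route is numbered $0,1,\dots,\ell$, and $H=\{0\}$.

Write $[c,d]=\{c,\dots,d\}$, $I_t=H\cup[1,t]$ and $e_{[c,d]}=\prod_{i=c}^d e_i$. An empty interval has $W=e=1$.

**Lemma 1** *On a route:*

*(i) $w_{T\cup T'}=w_Tw_{T'}$ if no element of $T$ equals or is adjacent to an element of $T'$;*

*(ii) $W_{[c,d]}=e_dW_{[c,d-1]}+(1-e_d)\prod_{s=c}^d a_s^{-1}$ for $d\ge c$;*

*(iii) $o_c\,e_{[c,d]}=W_{[c+1,d]}/a_c-W_{[c,d]}$ for $d\ge c-1$.*

*Proof:* Indicators off the route have no parent on it, so their factors in Eq. (1) cancel from $w_T$. Position $s$ contributes
$$1,\qquad o_s,\qquad 1-e_{s-1},\qquad o_s+e_{s-1}$$
when $(r_{s-1},r_s)$ is $(0,0),(0,1),(1,0),(1,1)$, respectively. At the first position we take $r_{s-1}=0$. This gives (i).

For either value of $r_{s-1}$, the two contributions sum to $1/a_s$. So, with $r_{c-1}=0$, positions $c,\dots,d$ have total weight $\prod_{s=c}^d a_s^{-1}$. The part with $r_d=0$ is $W_{[c,d-1]}$, and the next position multiplies the remainder by $1-e_d$. This gives (ii).

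Statement (iii) is immediate for $d=c-1$ and $d=c$. For $d>c$, (ii) shows that its right side at $d$ is $e_d$ times its right side at $d-1$. □

If $H=\emptyset$, put $\rho=1$ and $\alpha=a_1$. If $H=\{0\}$, put $\rho=o_0(1-e_0)$ and $\alpha=a_1(1-e_0)$. In both cases $\alpha$ is an entry of the conditional probability table of $R_1$, so it depends only on $(x_{B_1},v_o)$. Define
$$\omega=(1-\alpha)/\alpha,\qquad Y_d=W_{[2,d]}-e_{[1,d]},\qquad A_d=\prod_{s=2}^d a_s^{-1}.$$
Then $Y_0=0$, and Lemma 1(ii) gives
$$Y_d-e_dY_{d-1}=W_{[2,d]}-e_dW_{[2,d-1]}=(1-e_d)A_d\qquad(d\ge1).\tag{3}$$

**Lemma 2** *The function $\rho$ is known, and $\rho,\alpha,\omega>0$. Moreover,*
$$\rho W_{[2,d]}=\sum_{H\subseteq T\subseteq I_d\setminus\{1\}}w_T,\qquad \rho\omega Y_d=\sum_{H\cup\{1\}\subseteq T\subseteq I_d}w_T .$$
*In particular, $\langle\rho W_{[2,d]}\rangle_{I_d}$ and $\langle\rho\omega Y_d\rangle_{I_d}$ are known.*

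*Proof:* For $H=\emptyset$ we have $\omega=o_1$, and Lemma 1(iii) gives $W_{[1,d]}-W_{[2,d]}=o_1Y_d$.

Let $H=\{0\}$. Then $0\notin B_0\cup B_1$, so $\rho=\langle w_{\{0\}}\rangle_{\{0\}}$ is known and positive. Hence $\alpha>0$. Adding $0$ to a set $T\subseteq[1,d]$ multiplies $w_T$ by $\rho$ if $1\notin T$, and by $o_0(o_1+e_0)/o_1=\rho\omega/o_1$ if $1\in T$. The two identities follow. Finally, $w_{\{0,1\}}=\rho\omega(1-e_1)$ and $\omega$ is free of $\{0,1\}$, so $\omega>0$. □

### 4.2 Recoverability algorithm

We define an auxiliary directed graph on the positions of a route. Put
$$N_0=B_0,\qquad N_i=B_{i+1}\quad(1\le i<\ell),\qquad N_\ell=\emptyset,$$
and draw an arc $h\Rightarrow i$ when $h\in N_i$. For $i\ge1$, the function $e_i$ depends only on $(x_{N_i},v_o)$. Position $i$ is a *loop* if $i\Rightarrow i$. The loops are exactly the colluded indicators.

**Definition 2** *$I_t$ is **rooted** if a single loop in $I_t$ reaches all of $I_t$ by arcs within $I_t$. It is **covered** if every element of $I_t$ is reached in this way from some loop in $I_t$.*

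Since no arc enters $\ell$, the set $I_\ell$ is neither rooted nor covered.

> **Algorithm REP** (recovery along paths)
>
> 1. If some indicator is self-censored, REJECT.
> 2. For each indicator, in reverse topological order:
>    (a) Number its route, and find the least $t\ge1$ such that $I_t$ is not rooted.
>    (b) If $B_1\cap[1,t]\ne\emptyset$, REJECT.
> 3. ACCEPT. The estimand is $P(v,R=0)/\prod_i a_i$, with each $a_i$ given by Lemma 3.

**Lemma 3** *If an indicator passes Step 2(b), and $a_s$ is known for all its proper descendants, then its own factor $a$ is known.*

*Proof:* It suffices to recover $\omega$, because $o_1=\omega$ when $H=\emptyset$, and $o_0=\rho a_1(1+\omega)$ when $H=\{0\}$. We have $B_1\cap I_t=\emptyset$, so $\omega$ is free of $I_t$.

If $t\ge2$, then $N_t\cap I_{t-1}=\emptyset$, since otherwise the root of $I_{t-1}$ would reach $t$. For a function $\beta$ of $(x_{N_t},v_o)$, put
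$$\mathrm{Num}(\beta)=\langle\rho\omega(Y_t-\beta Y_{t-1})\rangle_{I_t},\qquad \mathrm{Den}(\beta)=\langle\rho(W_{[2,t]}-\beta W_{[2,t-1]})\rangle_{I_t}.$$
By Lemma 2, both are known affine maps of $\beta$. For $t\ge2$ this holds because $\beta$ is free of $I_{t-1}$. For $t=1$ it holds because $Y_0=0$ and $\rho$ is known. By the definition of $Y$,
$$\mathrm{Num}(\beta)=\omega\Big(\mathrm{Den}(\beta)-\langle\rho\, e_{[1,t-1]}(e_t-\beta)\rangle_{I_t}\Big).\tag{4}$$
Also $\mathrm{Den}(e_t)=\langle\rho(1-e_t)A_t\rangle_{I_t}>0$, by Eqs. (2) and (3) and the inequality $e_t\le1$.

If $t$ is not a loop, then $R_t$ has no child or is a non-colluded proper descendant. So $e_t$ is known, and $\omega=\mathrm{Num}(e_t)/\mathrm{Den}(e_t)$.

Now let $t$ be a loop, and let $S\ne I_t$ be the set it reaches within $I_t$. Then $N_i\cap S=\emptyset$ for all $i\in I_t\setminus S$. Call the maximal intervals of $S$ its *runs*. Together with $B_1\cap S=\emptyset$, we obtain:

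(a) $e_i$ is free of $S$ for $i\in[1,t]\setminus S$, and $\rho$ is free of $S$ if $0\notin S$.

(b) $a_c$ is free of $S$ for every run $[c,d]$ with $c\ge1$.

Let $[m,t]$ be the last run. Since $S\ne I_t$, position $m$ is a proper descendant of the indicator under study, so $m\ge1$ and $a_m$ is known. Consider the linear system
$$\langle w_T\,e_{[m,t-1]}(e_t-\beta)\rangle_S=0\quad\text{for all }T\subseteq S\setminus[m,t],\qquad \mathrm{Den}(\beta)>0.\tag{5}$$

*The system is known and solvable.* By Lemma 1(i), Lemma 1(iii) and (b), both $\langle w_Te_{[m,t]}\rangle_S$ and $\langle w_Te_{[m,t-1]}\rangle_{S\setminus\{t\}}$ are known. As $\beta$ is free of $S\setminus\{t\}$, all coefficients of (5) are known. The function $\beta=e_t$ is a solution.

*Every solution gives $\omega$.* Consider a run $[c,d]$ other than the last. If $c\ge1$, then Lemma 1(iii) and (b) express $e_{[c,d]}$ as a linear combination of the $w_T$, $T\subseteq[c,d]$, with coefficients free of $S$. If $c=0$, Lemma 2 does the same for
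$$\rho\, e_{[1,d]}=\rho W_{[2,d]}-\omega^{-1}(\rho\omega Y_d).$$
Multiplying these expressions, and using (a) and Lemma 1(i), we get
$$\rho\, e_{[1,t-1]}=\sum_{T\subseteq S\setminus[m,t]}f_T\,w_T\,e_{[m,t-1]}$$
with every $f_T$ free of $S$. The $f_T$ need not be known. For any solution $\beta$ of (5), the last term of Eq. (4) therefore vanishes, and $\omega=\mathrm{Num}(\beta)/\mathrm{Den}(\beta)$. □

**Theorem 1** *Let $G$ be fork-free. Given the sets $B_i$, REP reaches its decision in time $O(n^4)$.*

*(i) If REP accepts, then $P(V)$ is recoverable.*

*(ii) If $G$ is saturated and REP rejects, then $P(V)$ is not recoverable, even among models with $P(r\mid v)>0$.*

*(iii) If, in (ii), $G$ has no hook, then $P(V)$ is not positively recoverable either.*

The proof is in Section 6.1.

**Example 2** *On the route of $R_1$ in the ring with $n\ge3$, the set $I_2$ consists of two loops with no arc between them. So $t=2$, and $B_1=\{n\}$ passes the test. The other indicators pass as well, and $P(V)$ is recoverable.*

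*For $n=3$, write $P_{r_1r_2r_3}$ for the manifest tables. We have $o_2(x_1)=P(x_1,R_1=0,R_2=1)/P(x_1,R_1=0,R_2=0)$. Let $f=1-\beta$ be any nonnegative solution of*
$$o_2(x_1)\sum_{x_2}f(x_2)P_{000}(x_1,x_2,x_3)=P_{010}(x_1,x_3).$$
*Then, with no rank condition,*
$$o_1(x_3)=\frac{P_{110}(x_3)+\sum_{x_2}f(x_2)P_{100}(x_2,x_3)}{\sum_{x_1}P_{010}(x_1,x_3)+\sum_{x_1,x_2}f(x_2)P_{000}(x_1,x_2,x_3)}.$$

**Example 3** *Take a complete DAG over $V$, the chain $R_1\to R_2\to R_3\to R_4$, and the edges $X_1\to R_2$, $X_1\to R_3$, $X_3\to R_4$, $X_4\to R_1$. On the route of $R_1$ we find $t=3$, and REP accepts. Adding $X_3\to R_2$ makes $I_3$ rooted at $3$, and $P(V)$ is no longer positively recoverable. The new graph contains neither a criss-cross nor any of the extended structures of [9].*

Solving (5) is a step that earlier algorithms do not take. The next theorem says exactly when closed forms suffice. On a route, let $t^*$ be the least $t\ge1$ such that $I_t$ is not covered. Put $Z=B_1$ if $H=\emptyset$, and $Z=B_0\cap B_1$ if $H=\{0\}$.

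**Theorem 2** *For a saturated fork-free $G$, the following are equivalent.*

*(a) No indicator is self-censored, and $Z\cap[1,t^*]=\emptyset$ on every route.*

*(b) For all finite domains, $P(V)$ is given on all positive models by one arithmetic expression in the manifest probabilities, with no division by zero.*

*(c) For all finite domains, $P(V)$ is given on all positive models by a function of the manifest tables that is differentiable on an open set containing the tables of these models.*

The proof is in Section 6.2. In the ring, $t^*=n$ on the route of $R_1$, so (a) fails. With Example 2 this gives:

**Corollary 1** *For every $n\ge3$, $P(V)$ is recoverable in the ring, but every sound algorithm that outputs arithmetic expressions valid for all finite domains fails on it. This includes the methods of [1, 4, 5, 6, 7, 10].*

On graphs that are not saturated, REJ can exploit independences within $V$ that REP ignores. Running both is therefore a sound procedure that is strictly stronger than REJ.

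**Example 4** *Hooks cannot be ignored in Theorem 1(iii). Take the saturated graph with $R_0\to R_1\to R_2\to R_3$ and the edges $X_1\to R_0$, $X_1\to R_2$, $X_0\to R_3$, $X_3\to R_1$. REP rejects at $R_0$, while condition (a) of Theorem 2 holds. So $P(V)$ is positively recoverable but not recoverable.*

## 5 Conclusion

For saturated fork-free m-graphs, recoverability of the joint distribution reduces to reachability in a small auxiliary graph. Reachability from one colluded indicator decides whether the joint is recoverable. Reachability from several decides whether it has a closed form on positive models. Section 6.3 gives consequences for graphs with forks. We have not obtained a criterion for arbitrary forks, or for positive recoverability in all graphs with hooks.

## 6 Supplementary Material

### 6.1 Proof of Theorem 1

Part (i) follows from Lemma 3 by induction in reverse topological order.

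For the running time, suppose $I_{t-1}$ is rooted. Then $I_t$ is rooted exactly when an arc enters $t$ from $I_{t-1}$, or $t$ is a loop that reaches all of $I_t$. This takes one $O(n^2)$ search for each of at most $n^2$ pairs of an indicator and a value of $t$.

It remains to construct the counterexamples.

**A family of models.** Suppose we have a path of indicators numbered $H\cup[1,k]$, with $X_k\to R_1$ and with $I_1,\dots,I_{k-1}$ covered. If $H=\{0\}$, assume that $k\ge2$ and that $R_0$ is not self-censored. Since $I_1$ is covered, we then have $X_1\to R_0$.

For each $g\in[1,k-1]$, choose a spanning forest of $I_g$ whose arcs point away from roots that are loops. If $I_g$ is rooted, choose a single tree.

The variables are vectors of bits with values $\pm1$.

* For each $i\in I_g$ there is a bit $u_{i,g}$, said to be in *layer* $g$. It is a coordinate of $X_h$, where $h\Rightarrow i$ is the forest arc into $i$, or $h=i$ if $i$ is a root. In both cases $h\in N_i$.
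* One more bit $z$ is a coordinate of $X_k$. If $H=\{0\}$ and $X_k$ is not a parent of $R_0$, then $X_1$ holds an exact copy of $z$.

Variables that receive no bit, and indicators off the path, are independent fair coins. We omit them.

Put $\eta=1/(4k)$. Let $\theta_{i,g}=\eta$ if $i$ is not a root in layer $g$. For a root, $\theta_{i,g}$ is a *switch*, which is either off ($0$) or on ($\eta$). Define
$$b_i=\tfrac12(1+\theta_{i,i}u_{i,i})\Big(1+\sum_{g>i}\theta_{i,g}u_{i,g}\Big)\in(0,1)\qquad(1\le i<k),$$
$$\chi_g=\prod_{i\in I_g}u_{i,g},\qquad \mu=\prod_{g=1}^{k-1}\big(1+\kappa_g(z)\chi_g\big),\qquad \omega=1+\Delta,\quad\Delta=\varepsilon z,$$
where $|\kappa_g|<1$ and $|\varepsilon|<1$. Put $\rho=\prod_g(1+\eta u_{0,g})$ if $H=\{0\}$, and $\rho=1$ otherwise.

The model $P(x,r)$ is proportional to
$$p(x,r)=\mu\,\Lambda\prod_{i=1}^{k-1}\pi_i(r_{i+1}\mid r_i).\tag{6}$$
Here $\pi_i$ is the conditional distribution with $\pi_i(0\mid0)=\frac12$ and $\pi_i(0\mid1)=b_i$. The factor $\Lambda$ is $1$ if $H=\{0\}$ and $r_0=0$, and is $\rho\omega^{r_1}$ otherwise.

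This model is compatible with a saturated $G$:

* $b_i$ uses only coordinates of parents of $R_{i+1}$.
* The odds of $R_1=1$ are $1$ when $r_0=0$, and $\omega$ otherwise. They use only $X_k$.
* The odds of $R_0=1$ are $\rho(1+\omega)/2$. They use only parents of $R_0$.

We have $P(r\mid v)>0$, and the model is positive unless $z$ was copied.

Sum Eq. (6) over $r$. The bit $u_{1,g}$ then occurs only in $\chi_g$, so averaging over the bits $u$ removes $\mu$. Hence
$$P(z)\ \propto\ 2^{|H|+1}+\varepsilon z,\tag{7}$$
whatever the switches and the $\kappa_g$ are. The normalizing constant of Eq. (6) does not depend on any of these parameters.

A *cell at $r$* is the sum of $p(x,r)$ over the missing variables, for fixed values of the observed ones.

**Lemma 4** *Suppose $r_i=0$ for some $i\in I_g$, and let $q$ be the root above $i$ in layer $g$. Then the cells at $r$ do not depend on the switch $\theta_{q,g}$.*

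*Proof:* If $r_q=0$, the switch does not occur in $p(x,r)$. Otherwise the tree path from $q$ to $i$ has an arc $h\Rightarrow s$ with $r_h=1$ and $r_s=0$. The bit $u_{s,g}$ lies in $X_h$, so it is summed out. Since $r_s=0$, it occurs only in the factor $1+\kappa_g\chi_g$, and the summation removes that factor. The bit $u_{q,g}$ lies in $X_q$ and is also summed out. It now occurs only in $b_q$, through the linear term $\theta_{q,g}u_{q,g}$, which sums to zero. □

**Two models.** Suppose REP rejects. If it does so in Step 1, take the self-censored indicator alone, with $H=\emptyset$ and $k=1$. Otherwise take the failing route and some $k\in B_1\cap[1,t]$. Then $k\ge2$, the sets $I_1,\dots,I_{k-1}$ are rooted, and every layer has exactly one switch.

Put $\gamma_g=\eta^{|H|+1}(-\eta/2)^{g-1}$. For a sufficiently small $\delta>0$, let
$$\kappa_1=-\frac{\delta z}{\gamma_1(1+\delta z)},\qquad \kappa_g=-\frac{\delta z}{\gamma_g}\quad(g\ge2).$$
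Both models use these $\kappa_g$. In $M$, all switches are off and $\varepsilon=0$. In $M'$, all switches are on and $\varepsilon=\delta$. By Eq. (7) the models have different $P(V)$. We show that all their cells agree.

Let $E_d$ denote the uniform average over the bits of layers $1,\dots,d$. Put $\mu_d=\prod_{g\le d}(1+\kappa_g\chi_g)$ and $\rho_d=E_d\rho$. For $1\le i\le d$, put
$$b_{i,d}=E_db_i=\tfrac12\Big(1+\sum_{g>d}\theta_{i,g}u_{i,g}\Big).$$
Products over $i$ below start at $i=1$.

**Lemma 5** *In both models, and for any setting of the switches in layers above $d$,*
$$E_d\Big[\mu_d\rho\omega\prod_{i\le d}(1-b_i)\Big]=\rho_d\Big(\Delta+\prod_{i\le d}(1-b_{i,d})\Big)\qquad(0\le d<k),\tag{8}$$
$$E_d\Big[\mu_d\rho\omega\, b_d\prod_{i<d}(1-b_i)\Big]=\rho_d\,b_{d,d}\prod_{i<d}(1-b_{i,d})\qquad(1\le d<k).\tag{9}$$

*Proof:* For $d=0$, Eq. (8) says $\omega=1+\Delta$. Assume Eq. (8) at $d-1$. Its right side is
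$$\Phi=\rho_{d-1}\Big(\Delta+\prod_{i<d}\big(1-b_{i,d}-\tfrac12\theta_{i,d}u_{i,d}\big)\Big),$$
where $\rho_{d-1}=(1+\eta u_{0,d})\rho_d$ if $H=\{0\}$. Write $\Pi=\prod_{i<d}(1-b_{i,d})$. Since $\Phi$ does not involve $u_{d,d}$,
$$E_d[(1+\kappa_d\chi_d)\Phi]=\rho_d(\Delta+\Pi).\tag{10}$$
The function $b_d=(1+\theta_{d,d}u_{d,d})b_{d,d}$ involves no earlier layer. So the left side of Eq. (9) equals
$$E_d[(1+\kappa_d\chi_d)\Phi b_d]=\rho_db_{d,d}(\Delta+\Pi)+\kappa_dE_d[\chi_d\Phi b_d].$$
The last average is the coefficient of $\chi_d$ in the multilinear polynomial $\Phi b_d$.

In $M$ this coefficient is zero, because the switch is off, and $\Delta$ is zero too. In $M'$ it is $\gamma_d\rho_db_{d,d}$ for $d\ge2$, and $(1+\Delta)\gamma_1\rho_1b_{1,1}$ for $d=1$. In every case the last term equals $-\Delta\rho_db_{d,d}$, which proves Eq. (9). Subtracting Eq. (9) from Eq. (10) gives Eq. (8) at $d$. □

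Every pattern $r$ falls under one of three cases.

1. *$r$ has a zero in $I_1$.* Then $\omega$ does not occur in Eq. (6), and by Lemma 4 no switch affects the cells.
2. *$r=1$ on $I_d$ and $r_{d+1}=0$, for some $1\le d<k$.* By Lemma 4 we may turn off the switches above layer $d$ in both models. All bits of layers $1,\dots,d$ are summed out. The factors of Eq. (6) that involve them are those on the left of Eq. (9). The right side of Eq. (9), and all remaining factors, are the same in the two models.
3. *$r=1$ on $I_k$.* All bits are summed out, including $z$. By Eq. (8) with $d=k-1$, the cell is proportional to $\sum_z(\Delta+2^{1-k})$, which does not depend on $\varepsilon$.

This proves (ii). The copy of $z$ is used only when $H=\{0\}$ and $I_1$ is rooted, and then $R_0\to R_1\to R_2$ is a hook. Without hooks both models are positive, which proves (iii). □

### 6.2 Proof of Theorem 2

**(a) implies (b).** We recover the factors $a_i$ in reverse topological order. Consider a route, and put $t=t^*$. An indicator without a child has $o_1=\langle w_{\{1\}}\rangle_{\{1\}}$, so assume there is a child.

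If $t=1$, then $H=\{0\}$, and either $1\notin N_1$ or $1\notin B_0$. So either $e_1$ or $\rho$ is free of $\{1\}$. In both cases Eq. (2) yields $\langle\rho(1-e_1)\rangle_{I_1}$, and
$$\omega=\langle w_{\{0,1\}}\rangle_{I_1}\big/\langle\rho(1-e_1)\rangle_{I_1}.$$

If $t\ge2$, then $N_t\cap I_t=\emptyset$, because $I_{t-1}$ is covered and $I_t$ is not. So $1-e_t$ is known, positive and free of $I_t$. Lemma 2 and Eq. (3) now give $\langle\rho\omega A_t\rangle_{I_t}$. When $H=\emptyset$, condition (a) makes $\omega$ free of $I_t$, and we divide by $\langle A_t\rangle_{I_t}$.

When $H=\{0\}$, we add $\langle\rho A_t\rangle_{I_t}$ to obtain $\langle o_0A_t/a_1\rangle_{I_t}$. Let $v^*$ be $v$ with the variables indexed by $B_0\cap I_t$ set to fixed reference values. Then $o_0(v^*)$ is free of $I_t$, and (a) gives $\alpha(v^*)=\alpha(v)$. Since $o_0\alpha=\rho a_1$, the ratio
$$\phi(v)=\frac{o_0(v)}{o_0(v^*)}=\frac{(\rho a_1)(v)}{(\rho a_1)(v^*)}$$
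is known. Therefore
$$o_0=\phi\,\langle o_0A_t/a_1\rangle_{I_t}\big/\langle\phi A_t/a_1\rangle_{I_t}.$$
All these steps are arithmetic, and all divisors are positive.

**(b) implies (c).** An arithmetic expression is differentiable on the open set where none of its divisors vanishes.

**(c) implies (a).** Self-censoring is excluded by the positive counterexample with $k=1$. Suppose then that $k\in Z\cap[1,t^*]$ on some route. The sets $I_1,\dots,I_{k-1}$ are covered, so the family (6) is available. It needs no copy of $z$, so its models are positive. Take $\kappa_g=\tau_gz$ with real parameters $\tau_g$. By (c), there is a differentiable function $F$ of the vector of cells that equals $P(z=1)$ on the family.

At $\tau=0$, $\varepsilon=0$, every setting of the switches gives the same vector of cells $p^*$. Indeed, a root bit $u_{q,g}$ then occurs only in $b_q$, and only when $r_q=1$, in which case it is summed out. Let $dF$ be the differential of $F$ at $p^*$.

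We define tangent vectors at this point. Let $m_0$ be the derivative of the cells in $\varepsilon$, with all switches off. For $g\ge1$, take the derivative in $\tau_g$ for each setting of the switches in layer $g$, with all other switches off. Let $m_g$ be the sum of these derivatives, each with sign $(-1)^j$, where $j$ switches of layer $g$ are off. By Eq. (7) and the chain rule,
$$dF(m_0)\ne0,\qquad dF(m_g)=0\quad(g\ge1).$$
We obtain a contradiction by showing that
$$m_0=\sum_{g=1}^{k-1}m_g/\gamma_g.\tag{11}$$

By Lemma 4, $m_g$ vanishes at patterns with a zero in $I_g$. So both sides of Eq. (11) vanish in case 1 of Section 6.1. In case 3, every derivative is odd in $z$ and sums to zero.

In case 2, only the $m_g$ with $g\le d$ contribute. Apply $E_d$ and write $\bar b_i=b_{i,d}$. Differentiating in $\tau_g$ and averaging extracts the coefficient of $\chi_g$, which is nonzero only when all switches of layer $g$ are on. Remove the common factor $z\rho_d\bar b_d\prod_{i>d}\pi_i$. The contributions are then
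$$m_0:\ \prod_{i<d}(1-\bar b_i),\qquad m_g:\ -\gamma_g\bar b_g\prod_{g<i<d}(1-\bar b_i)\quad(1\le g<d),\qquad m_d:\ \gamma_d .$$
Eq. (11) follows from the telescoping identity
$$1=\prod_{i<d}(1-\bar b_i)+\sum_{g=1}^{d-1}\bar b_g\prod_{g<i<d}(1-\bar b_i).\qquad\square$$

### 6.3 Recoverability in graphs with forks

The family (6) uses only one directed path of indicators and some of the edges into it. Its conclusions therefore hold in any m-graph that contains those edges, provided the variables on the path are pairwise joined by directed edges or share a latent parent. Two exact criteria follow.

**Corollary 2** *Let $G$ be saturated, with $X_i\to R_j$ whenever $R_i\to R_j$. Then conditions (b) and (c) of Theorem 2 each hold if and only if no $R_j$ has a parent $X_k$ such that $R_k$ is $R_j$ or a descendant of $R_j$.*

*Proof:* If there is no such parent, then $a_j=P(R_j=0\mid x_{B_j},v_o,R_{pa(j)\cup B_j}=0)$ by the local Markov property. Otherwise, every position before $k$ on a directed path from $R_j$ to $R_k$ is a loop, and the last part of Section 6.2 applies with $H=\emptyset$. □

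Thus the sufficient condition of [1, Theorem 3] is also necessary for a closed form on this class.

**Corollary 3** *Let $G$ be saturated, and suppose each connected component of the graph over $R$ is fork-free or has no colluder. Among models with $P(r\mid v)>0$, $P(V)$ is recoverable if and only if there is no self-censoring and REP accepts every fork-free component.*

*Proof:* Necessity follows from Section 6.1. For sufficiency, condition on $R_i=0$ for all indicators outside one component. This changes the distribution of $V$ but leaves the mechanism of that component unchanged. Its factors $a_i$ are then recovered by Lemma 3, or by the theorem of [6] quoted in Section 3.1. □
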